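\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

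\title[Stationary equilibria for generic costs]{Stable Risk-Sensitive
Stochastic Differential Games: Stationary Nash Equilibria for Generic
H\"older Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$-player stochastic differential games on $\Rd$ with
risk-sensitive ergodic costs, compact action spaces, uncontrolled
nondegenerate noise and a Foster--Lyapunov condition. Ghosh, Kumar, Pal and
Pradhan obtained a stationary Markov Nash equilibrium for two players when the
drift and the costs are additive in the actions. We replace additivity by a
weaker condition on the connected components of the equilibrium sets of the
static games defined by the Hamiltonians. For arbitrary locally Lipschitz data
and every $\alpha\in[0,1)$, this condition holds after a generic perturbation
of the costs in the little H\"older space of exponent $\alpha$. Hence an exact
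stationary equilibrium exists for all small perturbations outside a meagre set.
For smooth convex games on boxes, with drift affine in each player's action,
almost every small convex polynomial perturbation gives a pure stationary
equilibrium.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the existence of exact Nash equilibria in stationary Markov
strategies for nonzero-sum stochastic differential games. Each player is
risk-sensitive, and minimizes the growth rate of the expected exponential of
the accumulated cost. For a single stable controlled diffusion the optimal rate
is a principal eigenvalue; see Arapostathis, Biswas and Saha \cite{ABS}. A game
leads to a coupled system of such eigenvalue problems. Ghosh, Kumar, Pal and
Pradhan \cite[Theorem~5.1]{GKPP} solve this system for two players and obtain
a stationary equilibrium. Besides a Foster--Lyapunov condition, they require
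the drift and the running costs to be sums of terms involving one player's
action each. This is the additive drift, additive cost (ADAC) condition. It
excludes every direct interaction between the actions.

To our knowledge, the general existence theorems for exact feedback equilibria
of nondegenerate diffusion games use one of two hypotheses. The first is a
separated structure such as ADAC, as in Borkar and Ghosh \cite{BG}, Mannucci
\cite{Ma} and \cite{GKPP}. The second is a generalized Isaacs condition: the
static game defined by the Hamiltonians must have an equilibrium whose costs
depend continuously on the gradient variables. It is used by Hamad\`ene,
Lepeltier and Peng \cite{HLP}, by El Karoui and Hamad\`ene \cite{EH} for
risk-sensitive costs, by Cohen and Fedyashov \cite{CF} for ergodic costs, and
recently by Hamad\`ene, Shi and Wu \cite{HSW} on the infinite horizon. Both
hypotheses fail already for a quadratic coordination game
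(Example~\ref{ex}). Qiao and Zhang \cite{QZ} allow many static equilibria, but
their object is the set value of the game. In discrete time, Nowak and Raghavan
\cite{NR} convexify the static equilibrium payoffs by public randomization, and
Duggan \cite{Du} and He and Sun \cite{HS} remove the randomization under
conditions on the transition law. Without such conditions stationary equilibria
may fail to exist \cite{LM}.

Here we show that for a nondegenerate diffusion it suffices to convexify
\emph{within one connected component} of the static equilibrium set. The choice
between different components can be made by the state itself. For generic costs
the relevant components are single points, and nothing is left to convexify.
We work with any number of players and compact metric action spaces, under the
regularity and stability conditions in Assumptions~\ref{A1} and~\ref{A2}. The
main results are the following.
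\begin{itemize}
\item \emph{Existence without additivity:} A stationary Markov Nash equilibrium
exists if, in the static games, averages of equilibrium cost vectors over one
component are again equilibrium cost vectors (Theorem~\ref{main}). This holds
under ADAC, and also whenever the static equilibrium sets are finite or totally
disconnected.
\item \emph{Existence for generic costs:} For arbitrary locally Lipschitz drift
and costs and any $\alpha\in[0,1)$, a stationary equilibrium exists for all
small perturbations of the costs outside a meagre subset of the little H\"older
space of exponent $\alpha$ (Theorem~\ref{generic}).
\item \emph{Pure equilibria:} Under ADAC, a generic small perturbation in the
same space that depends only on the state and the player's own action gives a
pure equilibrium (Theorem~\ref{generic}). So does almost every small convex
polynomial perturbation of a smooth convex game on boxes whose drift is affine
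in each player's action (Theorem~\ref{convex}).
\end{itemize}
Theorem~\ref{main} contains the existence theorem of \cite{GKPP}, with the
stability condition for unbounded costs taken in the form used in the proofs
there; see Remark~\ref{Rstab}. We do not claim existence for every
non-additive game.

Robust components of fixed point sets go back to Kinoshita \cite{Ki}. Bielawski
and G\'orniewicz \cite{BiG} used the fixed point index to solve implicit
differential equations with zero-dimensional static solution sets. Their idea
is the closest precedent for the totally disconnected case of our theorem.
Selections whose discontinuities are not seen by solutions occur in the work of
Bressan \cite{Br}, and Page \cite{Pa} used parts of the Nash correspondence with
good topological properties in discrete time. The linear theory in Section~4
adapts arguments from \cite{ABS,GKPP}. The new ingredients are the selection
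result, Theorem~\ref{select}, and the genericity arguments of Section~6.

Section~2 describes the game. Section~3 constructs the selection of components,
and Section~4 treats the eigenvalue problem in $\Rd$. Existence and
characterization of equilibria are proved in Section~5, and generic existence
in Section~6. The Appendix states the standard results that we use.

\section{Problem Description}

For $i=1,\dots,N$, let $(U_i,d_i)$ be a compact metric space and let
$V_i=\mathcal P(U_i)$ be the space of its probability measures, with a metric
for weak convergence. Put $U=\prod_iU_i$ and $V=\prod_iV_i$. The data are
\[
b:\Rd\times U\to\Rd,\qquad r_i:\Rd\times U\to[0,\infty),\qquad
\sigma:\Rd\to\RR^{d\times d}.
\]
Functions on $U$ are extended to $\mathcal P(U)$ by integration, and $v\in V$
is identified with $v_1\otimes\dots\otimes v_N$. We write $(w,v_{-i})$ for $v$
with its $i$th entry replaced by $w$, and $B_R$ for the open ball of radius $R$
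about the origin.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(i)] \emph{Continuity:} $b$ and the $r_i$ are continuous, and $\sigma$ is
locally Lipschitz.
\item[(ii)] \emph{Growth:}
$\langle b(x,u),x\rangle^++\|\sigma(x)\|^2\le C_0(1+|x|^2)$ for a constant
$C_0$ and all $x,u$.
\item[(iii)] \emph{Nondegeneracy:} $a(x)=\frac12\sigma(x)\sigma(x)^{\mathsf T}$
is positive definite for every $x$.
\end{itemize}
\end{assumption}

An admissible strategy of Player $i$ is a $V_i$-valued Borel non-anticipative
functional of the state path. These form the set $\mathcal A_i$. The subset
$\cS_i$ of stationary Markov strategies consists of those of the form
$v_i(X_t)$ with $v_i:\Rd\to V_i$ Borel. Such a strategy is \emph{pure} if its
values are Dirac measures. Put $\cS=\prod_i\cS_i$.

For any $\mathcal P(U)$-valued Borel non-anticipative functional $\nu$, and in
particular for a profile of admissible strategies, the state equation is
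\begin{equation}\label{sde}
dX_t=b(X_t,\nu_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x .
\end{equation}
By localization and Girsanov's theorem it has a unique weak solution, which
does not explode. By Krylov's estimate, $X$ spends zero time in Lebesgue null
sets, and It\^o's formula holds for functions in $W^{2,q}_{loc}$, $q>d$
\cite[Chapter~2]{Kr}. For $\nu\in\mathcal P(U)$ let
\[
\cL^\nu f(x)=\tr\bigl(a(x)\nabla^2f(x)\bigr)+\langle b(x,\nu),\nabla f(x)\rangle .
\]
Solutions, subsolutions and supersolutions are understood to lie in
$W^{2,q}_{loc}$ for every $q<\infty$, with the relations holding a.e.

\subsection{Ergodic Cost Criterion}
The cost of Player $i$ is
\[
\rho_i(x,\nu)=\limsup_{T\to\infty}\frac1T\log
\EE_x^\nu\Bigl[e^{\int_0^Tr_i(X_t,\nu_t)\,dt}\Bigr].
\]
A profile $v^*\in\cS$ is a \emph{stationary Nash equilibrium} if
\[
\rho_i(x,v^*)\le\rho_i\bigl(x,(v_i,v^*_{-i})\bigr)
\qquad\text{for all } i,\ v_i\in\mathcal A_i,\ x\in\Rd .
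\]

Let $E=C(U;\RR^N)$, with norm $\max_i\sup|G_i|$. We view $G\in E$ as a static
game in which Player $i$ minimizes $G_i$. Its equilibrium set is
\[
\NE(G)=\{v\in V: G_i(v)\le G_i(u_i,v_{-i})\text{ for all } i
\text{ and all } u_i\in U_i\}.
\]
The correspondence $\NE$ has closed graph in $E\times V$. Put $m=Nd$. For
$x\in\Rd$ and $p=(p_1,\dots,p_N)\in\RR^m$, define the \emph{local game} and its
equilibrium set by
\[
G_i^{x,p}(u)=\langle b(x,u),p_i\rangle+r_i(x,u),\qquad
\cE(x,p)=\NE(G^{x,p}).
\]
Let $\fH$ be the set of maps $P:\Rd\to\RR^m$ that are locally H\"older
continuous with every exponent less than one.

We seek $v^*\in\cS$, numbers $\lambda_i$ and positive functions $\psi_i$ that
solve the coupled Hamilton--Jacobi--Bellman system
\begin{equation}\label{HJB}
\lambda_i\psi_i=\cL^{v^*(x)}\psi_i+r_i(x,v^*(x))\psi_i
=\min_{w\in V_i}\Bigl[\cL^{(w,v^*_{-i}(x))}\psi_i
+r_i\bigl(x,(w,v^*_{-i}(x))\bigr)\psi_i\Bigr].
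\end{equation}
With $P=(\nabla\log\psi_i)_i\in\fH$, the second equality says that
$v^*(x)\in\cE(x,P(x))$. Our plan is to choose a component of each $\cE(x,p)$,
to solve a version of \eqref{HJB} in which $v^*(x)$ is randomized over the
chosen component, and then to remove the randomization.

\section{Selection problem for the local games}

In general the components cannot be chosen upper semicontinuously in $p$. We
shall place all discontinuities on translates of the graph of a rough function
of $x$. The first lemma provides this function.

\begin{lemma}\label{rough}
There is a Borel function $\xi:\Rd\to[0,1]$ such that $\{x:\xi(x)=f(x)\}$ is
Lebesgue null for every locally $\frac12$-H\"older function $f:\Rd\to\RR$.
\end{lemma}

\begin{proof}
Let $e_k(t)\in\{0,1\}$ be the parity of $\lfloor16^kt\rfloor$, and put
$\xi(x)=\sum_{k\ge1}3^{-k}e_k(x_1)$. By Fubini's theorem we may take $d=1$.
On an interval $I=[2j16^{-k},(2j+2)16^{-k})$, $j\in\mathbb Z$, the functions
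$e_1,\dots,e_{k-1}$ are constant, while $e_k$ is $0$ on the left half and $1$
on the right half. So values of $\xi$ on different halves differ by at least
$3^{-k}/2$. In a fixed bounded region the oscillation of $f$ on $I$ is
$O(4^{-k})$. For large $k$ the set $\{\xi=f\}$ therefore misses one half of
each such $I$. It has no density points, and so it is null.
\end{proof}

Next we write equilibria as fixed points, using Nash's map. Fix measures
$\varpi_i\in V_i$ of full support. For $(x,p,v)$ let
$g_i(u_i)=\bigl(G_i^{x,p}(v)-G_i^{x,p}(u_i,v_{-i})\bigr)^+$, and set
\[
F_{x,p}(v)_i=\frac{v_i+g_i\varpi_i}{1+\int g_i\,d\varpi_i}.
\]
Then $F_{x,p}(v)\in V$ is jointly continuous in $(x,p,v)$, and every point of
$\cE(x,p)$ is fixed. Conversely, at a fixed point
$(\int g_i\,d\varpi_i)v_i=g_i\varpi_i$. If the integral were positive, $v_i$
would be carried by actions costing strictly less than their $v_i$-average,
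which is impossible. Hence the continuous function $g_i$ vanishes. Thus
$\cE(x,p)$ is the fixed point set of $F_{x,p}$, and we can use the index of
Theorem~\ref{Tindex}.

\begin{theorem}\label{select}
Let Assumption~\ref{A1}(i) hold. One can choose a connected component
$\cC(x,p)$ of each $\cE(x,p)$ so that:
\begin{itemize}
\item[(i)] the set $\{(x,p,v):v\in\cC(x,p)\}$ is Borel;
\item[(ii)] for each $P\in\fH$ and a.e.\ $x$, if $p_n\to P(x)$,
$v_n\in\cC(x,p_n)$ and $v_n\to v$, then $v\in\cC(x,P(x))$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the pairs of disjoint sets that are finite unions of members of a
countable base of $V$. List them as $(A_k,A_k')$, $k\ge1$, with each pair
occurring infinitely often. Any two disjoint compact subsets of $V$ lie in the
two members of some pair. Define shifted dyadic cubes by
\[
Q_k(x,p)=y_k(x,p)+[0,2^{-k}]^m,\qquad
y_k^l(x,p)=\xi(x)+2^{-k}\bigl\lfloor2^k(p^l-\xi(x))\bigr\rfloor ,
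\]
where $l=1,\dots,m$ labels scalar coordinates. They decrease to $\{p\}$.

\emph{Step 1: construction.} We define decreasing open sets
$O_k(x,p)\subset V$ with three properties.
\begin{itemize}
\item[(a)] $O_k$ takes finitely many values, each on a Borel set of pairs
$(x,p)$.
\item[(b)] For fixed $x$, $O_k(x,p)$ depends only on the cube $Q_k(x,p)$.
\item[(c)] For all $p'\in Q_k(x,p)$, the boundary of $O_k(x,p)$ misses
$\cE(x,p')$, and $\ind(F_{x,p'},O_k(x,p))\ne0$.
\end{itemize}
Start with $O_0=V$. Given $O=O_{k-1}(x,p)$, test whether
\begin{equation}\label{test}
\cE(x,p')\cap\overline O\subset O\cap(A_k\cup A_k')
\qquad\text{for all } p'\in Q_k(x,p).
\end{equation}
If not, put $O_k(x,p)=O$. If \eqref{test} holds, then $\cE(x,p')$ misses the
boundaries of the disjoint open sets $O\cap A_k$ and $O\cap A_k'$. By homotopy
invariance their indices do not depend on $p'\in Q_k(x,p)$. By additivity the
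sum of the two indices is nonzero. Let $O_k(x,p)$ be the first of the two sets
that has nonzero index. Then (b) and (c) hold.

To check (a), fix $O$. Since $\cE$ has closed graph and $V$ is compact, the set
of $(x,y)$ for which the inclusion in \eqref{test} holds on $y+[0,2^{-k}]^m$ is
open. The two indices are locally constant on this set, and $y_k$ is Borel.
This gives (a).

Now put
\[
\cC(x,p)=\bigcap_{k}\bigl(\cE(x,p)\cap O_k(x,p)\bigr)
=\bigcap_{k}\bigl(\cE(x,p)\cap\overline{O_k(x,p)}\bigr).
\]
By (c), this is a decreasing intersection of nonempty compact sets, each
relatively open in $\cE(x,p)$. So $\cC(x,p)$ is nonempty, compact, and a union
of components. Property (a) gives (i).

\emph{Step 2: connectedness.} Suppose $\cC(x,p)$ is disconnected. Then some
listed pair $(A,A')$ covers it, and both $A$ and $A'$ meet it. By compactness
there is $j$ such that
\[
\cE(x,p')\cap\overline{O_j(x,p)}\subset A\cup A'
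\]
for $p'=p$, and hence for all $p'$ near $p$. Choose $k>j$ with
$(A_k,A_k')=(A,A')$, so large that this inclusion holds on $Q_k(x,p)$. Together
with (c) at stage $k-1$, it implies \eqref{test}. Then $O_k(x,p)$ lies in $A$
or in $A'$, which is a contradiction.

\emph{Step 3: proof of (ii).} By Lemma~\ref{rough}, for a.e.\ $x$ none of the
numbers $P^l(x)-\xi(x)$ is a dyadic rational. Fix such an $x$ and put $p=P(x)$.
Then $p$ is interior to every $Q_k(x,p)$. For each $k$, property (b) gives
$O_k(x,p_n)=O_k(x,p)$ for large $n$. Hence
$v\in\cE(x,p)\cap\overline{O_k(x,p)}$ for every $k$.
\end{proof}

\section{Eigenvalue problem for diffusion operators in $\Rd$}

We impose the following Foster--Lyapunov condition.

\begin{assumption}\label{A2}
There are constants $\gamma>1$ and $\delta,\kappa>0$, a closed ball $K$ about
the origin, and functions $\cV_i\in C^2(\Rd)$ with $\cV_i\ge1$, such that
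\begin{equation}\label{lyap}
\cL^u\cV_i+\gamma\,r_i(\cdot,u)\cV_i\le\kappa\Ind_K-\delta\cV_i
\qquad\text{for all } u\in U,\ i=1,\dots,N .
\end{equation}
\end{assumption}

\begin{remark}\label{Rstab}
In the bounded cost case, \cite[Assumption~2(i)]{GKPP} requires
$\cL^u\cV\le\kappa\Ind_K-\delta'\cV$ and $\max_i\|r_i\|_\infty<\delta'$. This
gives \eqref{lyap} for $\gamma$ close to $1$.

In the unbounded case, \cite[Assumption~2(ii)]{GKPP} requires
$\cL^u\cV\le\kappa\Ind_K-\ell\cV$, with $\ell$ and $\ell-\sup_ur_i$
inf-compact. The proof of \cite[Theorem~4.3]{GKPP}, on which the existence
theorem there rests, uses the slightly stronger bound
$\sup_ur_i\le\theta\ell+C$ with $\theta\in(0,1)$. That bound gives \eqref{lyap}
for any $\gamma\in(1,1/\theta)$ and any $\delta>0$, after enlarging $K$ and
$\kappa$. We do not treat the borderline case in which no such $\theta$ exists.
\end{remark}

In the rest of this section Assumptions~\ref{A1} and~\ref{A2} are in force, and
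the player index is fixed and omitted. Put $\cW=\cV^{1/\gamma}$ and
$\delta_0=\delta/(2\gamma)$. Concavity of $s\mapsto s^{1/\gamma}$ gives
\begin{equation}\label{lyapW}
\cL^u\cW+r(\cdot,u)\cW\le\kappa\Ind_K-2\delta_0\cW .
\end{equation}
For a control $\nu$ as in \eqref{sde}, let
$Z_t^\lambda=\exp\int_0^t(r(X_s,\nu_s)-\lambda)\,ds$. Applying It\^o's formula
and Fatou's lemma to \eqref{lyap}, we get
\begin{equation}\label{UI}
\EE^\nu_x\bigl[(Z^\lambda_\tau\cW(X_\tau))^\gamma\bigr]
\le e^{(\kappa+\gamma|\lambda|)T}\cV(x)
\quad\text{for all stopping times } \tau\le T .
\end{equation}
So the variables $Z^\lambda_\tau\cW(X_\tau)$, $\tau\le T$, are uniformly
integrable. In the same way, \eqref{lyapW} gives, for $\lambda\ge0$,
\begin{equation}\label{drift}
\EE^\nu_x\bigl[Z_T^\lambda\cW(X_T)\bigr]\le e^{-\delta_0T}\cW(x)
+\kappa\int_0^Te^{-\delta_0(T-t)}\,
\EE^\nu_x\bigl[Z_t^\lambda\Ind_K(X_t)\bigr]\,dt .
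\end{equation}

\begin{lemma}\label{verify}
Let $\lambda\ge0$, let $\psi\in W^{2,q}_{loc}(\Rd)$, $q>d$, be positive, and put
$\Delta_t=\cL^{\nu_t}\psi(X_t)+(r(X_t,\nu_t)-\lambda)\psi(X_t)$.
\begin{itemize}
\item[(i)] If $\Delta_t\le0$ for a.e.\ $t$, almost surely, then
$\rho(x,\nu)\le\lambda$.
\item[(ii)] If $\Delta_t\ge0$ for a.e.\ $t$, almost surely, and $\psi/\cW$ is
bounded, then $\rho(x,\nu)\ge\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The process $Z^\lambda_t\psi(X_t)$ is a supermartingale, so
$\EE^\nu_x[Z_t^\lambda\Ind_K(X_t)]\le\psi(x)/\min_K\psi$. By \eqref{drift} and
$\cW\ge1$, the expectation $\EE^\nu_xZ_T^\lambda$ is bounded in $T$.

(ii) Now $Z^\lambda_t\psi(X_t)$ is a local submartingale. By \eqref{UI},
\[
0<\psi(x)\le\EE^\nu_x[Z_T^\lambda\psi(X_T)]
\le C\,\EE^\nu_x[Z_T^\lambda\cW(X_T)].
\]
If $\rho(x,\nu)<\lambda$, the locally bounded function
$t\mapsto\EE^\nu_xZ^\lambda_t$ tends to zero. Then so does the right side of
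\eqref{drift}, which is a contradiction.
\end{proof}

Let $\cY$ be the set of Borel maps $\mu:\Rd\to\mathcal P(V)$, identified when
equal a.e. It is a compact convex metrizable subset of the dual of
$L^1(\Rd;C(V))$ with the weak* topology; see \cite[Section~2.4]{ABG}. If
$\mu_n\to\mu$ and $g(x,v)$ is bounded, Borel in $x$ and continuous in $v$, then
\begin{equation}\label{young}
\int_{B_R}\int_Vg(x,v)\,\mu_n(x)(dv)\,dx\to
\int_{B_R}\int_Vg(x,v)\,\mu(x)(dv)\,dx .
\end{equation}
We embed $\cS$ in $\cY$ by Dirac measures. Each $\mu\in\cY$ defines the Markov
control $\int v_1\otimes\dots\otimes v_N\,\mu(x)(dv)\in\mathcal P(U)$. We denote
its generator, running cost and ergodic cost by $\cL^\mu$, $r^\mu$ and
$\rho(x,\mu)$.

\begin{lemma}\label{compare}
Let $\mu\in\cY$, $\lambda\ge-\delta_0$ and $\mathcal T=\cL^\mu+r^\mu-\lambda$.
\begin{itemize}
\item[(i)] Let $D$ be $\Rd$ or an open ball containing $K$. Suppose that
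$h\in C(\overline D)$, $|h|\le C\cW$, $\mathcal Th\ge0$ in $D\setminus K$, and
$h\le0$ on $K\cup\partial D$. Then $h\le0$.
\item[(ii)] If $0<\psi,\varphi\le C\cW$ and
$\mathcal T\psi\ge0\ge\mathcal T\varphi$ in $\Rd$, then $\psi/\varphi$ is
constant.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x\in D\setminus K$ and let $\tau$ be the exit time from this set.
It\^o's formula, localization and \eqref{UI} give the first inequality in
\[
h(x)\le\EE_x^\mu\bigl[Z^\lambda_{T\wedge\tau}h(X_{T\wedge\tau})\bigr]
\le C\,\EE_x^\mu\bigl[Z^\lambda_T\cW(X_T)\Ind_{\{T<\tau\}}\bigr]
\le Ce^{-\delta_0T}\cW(x).
\]
The last one follows from \eqref{lyapW}. Let $T\to\infty$.

(ii) Put $h=\psi-(\max_K\psi/\varphi)\varphi$. By (i), $h\le0$, and $h$
vanishes at a point of $K$. Also $\cL^\mu h-(r^\mu-\lambda)^-h\ge0$. The strong
maximum principle \cite[Theorem~9.6]{GT} gives $h=0$.
\end{proof}

\begin{theorem}\label{eigen}
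For each $\mu\in\cY$ there is a unique pair $(\lambda^\mu,\psi^\mu)$ with
$\lambda^\mu\ge0$, $\psi^\mu>0$, $\psi^\mu(0)=1$ and $\psi^\mu/\cW$ bounded,
such that
\begin{equation}\label{lin}
\cL^\mu\psi^\mu+r^\mu\psi^\mu=\lambda^\mu\psi^\mu\quad\text{in }\Rd .
\end{equation}
Moreover, $\rho(x,\mu)=\lambda^\mu$ for all $x$, and $\mu\mapsto\psi^\mu$ is
continuous from $\cY$ to $C^1_{loc}(\Rd)$.
\end{theorem}

\begin{proof}
Let $(\lambda_n,\psi_n)$ be the principal Dirichlet eigenpair of
$\cL^\mu+r^\mu$ in $B_n$, with $\psi_n(0)=1$ (Theorem~\ref{Tdir}). The
$\lambda_n$ increase, and $\lambda_n\le\kappa$ by \eqref{lyapW}. Harnack's
inequality and the interior estimates \cite[Corollary~8.21, Theorem~9.11]{GT}
bound $\psi_n$ in $W^{2,q}(B_R)$ for all $q,R$ and large $n$. A subsequence
converges to a solution $(\lambda,\psi)$ of \eqref{lin} with $\psi(0)=1$. By
Harnack's inequality, $\psi>0$.

The supermartingale $Z^\lambda_t\psi(X_t)$ gives
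$\EE_x^\mu[Z_t^0\Ind_K(X_t)]\le e^{\lambda t}\psi(x)/\min_K\psi$. If
$\lambda<0$, then \eqref{drift} for $Z^0$ would give
$1\le\EE_x^\mu[Z^0_T\cW(X_T)]\to0$. Hence $\lambda\ge0$.

For large $n$ we thus have $\lambda_n\in[-\delta_0,\kappa]$. Harnack's
inequality gives $\psi_n\le M$ on $K$, with $M$ independent of $n$ and $\mu$.
Lemma~\ref{compare}(i) applies to $\psi_n-M\cW$ in $B_n$. In the limit,
\begin{equation}\label{bounds}
0\le\lambda\le\kappa,\qquad 0<\psi\le M\cW .
\end{equation}
This proves existence. For any pair with the stated properties,
Lemma~\ref{verify} gives $\lambda=\rho(x,\mu)$. Uniqueness then follows from
Lemma~\ref{compare}(ii).

Let $\mu_n\to\mu$. By \eqref{bounds} and the interior estimates, every
subsequence has a further subsequence along which $\lambda^{\mu_n}$ converges
and $\psi^{\mu_n}$ converges weakly in $W^{2,q}_{loc}$ and strongly in
$C^1_{loc}$. By \eqref{young}, the drifts and costs converge weak* in
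$L^\infty(B_R)$ for each $R$. So the limit solves \eqref{lin}. It equals $1$ at
the origin, is positive by Harnack's inequality, and satisfies \eqref{bounds}.
By uniqueness it is $(\lambda^\mu,\psi^\mu)$.
\end{proof}

Restoring the player index, we put
\[
P^\mu=(\nabla\log\psi_1^\mu,\dots,\nabla\log\psi_N^\mu).
\]
By Sobolev embedding, $P^\mu\in\fH$. Equation \eqref{lin} can be written as
\begin{equation}\label{linG}
\tr(a\nabla^2\psi_i^\mu)+\psi_i^\mu\int_VG_i^{x,P^\mu(x)}(v)\,\mu(x)(dv)
=\lambda_i^\mu\psi_i^\mu .
\end{equation}

\section{Existence of Nash equilibrium}

We first solve the randomized problem. This needs no structural hypothesis.

\begin{lemma}\label{fixed}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There is $\mu\in\cY$ such that
$\mu(x)$ is concentrated on $\cC(x,P^\mu(x))$ for a.e.\ $x$.
\end{lemma}

\begin{proof}
For $\mu\in\cY$ let $g^\mu(x,v)=\dist\bigl(v,\cC(x,P^\mu(x))\bigr)$. This
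function is bounded and continuous in $v$. It is Borel in $x$ by
Theorems~\ref{select}(i) and~\ref{Tsel}. Define
\[
\Phi(\mu)=\Bigl\{\mu'\in\cY:\int_Vg^\mu(x,v)\,\mu'(x)(dv)=0
\text{ for a.e.\ } x\Bigr\}.
\]
This set is convex, and it is nonempty by Theorem~\ref{Tsel}.

We show that $\Phi$ has closed graph. Let $\mu_n\to\mu$, $\mu_n'\to\mu'$ and
$\mu_n'\in\Phi(\mu_n)$. By Theorem~\ref{eigen}, $P^{\mu_n}\to P^\mu$ pointwise.
Theorem~\ref{select}(ii) and compactness of $V$ give, for a.e.\ $x$,
\[
\int_Vg^\mu(x,v)\,\mu_n'(x)(dv)\le\max_{v\in\cC(x,P^{\mu_n}(x))}g^\mu(x,v)
\longrightarrow0 .
\]
By dominated convergence and \eqref{young},
$\int_{B_R}\int_Vg^\mu(x,v)\,\mu'(x)(dv)\,dx=0$ for every $R$. So
$\mu'\in\Phi(\mu)$. Fan's theorem (Theorem~\ref{Tfan}) gives a fixed point.
\end{proof}

To remove the randomization we use the following notion. Call $G\in E$
\emph{tame} if, for every connected component $C$ of $\NE(G)$,
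\begin{equation}\label{tame}
\conv\{G(v):v\in C\}\subset\{G(v):v\in\NE(G)\}.
\end{equation}

\begin{assumption}\label{A3}
For every $P\in\fH$, the game $G^{x,P(x)}$ is tame for a.e.\ $x$.
\end{assumption}

\begin{remark}\label{Rtame}
A game is tame if its equilibrium set is totally disconnected. Every local game
is also tame under the ADAC condition
\[
b(x,u)=\sum_jb_j(x,u_j),\qquad r_i(x,u)=\sum_jr_{ij}(x,u_j).
\]
Indeed, $G^{x,p}$ is then affine on $V$, and $\cE(x,p)$ is the convex set
$\prod_i\mathcal P(M_i)$, where $M_i$ is the set of minimizers of
$\langle b_i(x,\cdot),p_i\rangle+r_{ii}(x,\cdot)$.
\end{remark}

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold. Then there is a stationary Nash
equilibrium $v^*\in\cS$. Together with the eigenpairs
$(\lambda_i^{v^*},\psi_i^{v^*})$ it solves \eqref{HJB}, and
$\rho_i(x,v^*)=\lambda_i^{v^*}$ for all $i$ and $x$.
\end{theorem}

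\begin{proof}
Take $\mu$ from Lemma~\ref{fixed}, and write $P,\lambda_i,\psi_i$ for
$P^\mu,\lambda_i^\mu,\psi_i^\mu$. For a.e.\ $x$ the vector
\[
h(x)=\int_VG^{x,P(x)}(v)\,\mu(x)(dv)\in\RR^N
\]
lies in the convex hull of the compact set $G^{x,P(x)}\bigl(\cC(x,P(x))\bigr)$.
By Assumption~\ref{A3}, the compact set
\[
\{v\in\cE(x,P(x)):G^{x,P(x)}(v)=h(x)\}
\]
is nonempty for a.e.\ $x$. Its graph is Borel, so Theorem~\ref{Tsel} gives
$v^*\in\cS$ with $v^*(x)$ in this set a.e.

By \eqref{linG}, the pair $(\lambda_i,\psi_i)$ satisfies the first equality in
\eqref{HJB}. Theorem~\ref{eigen} shows that it is the eigenpair of $v^*$, and
that $\rho_i(x,v^*)=\lambda_i$. The second equality in \eqref{HJB} holds
because $v^*(x)\in\cE(x,P(x))$. Thus, outside one null set of states,
\[
\cL^{(w,v^*_{-i}(x))}\psi_i+r_i\bigl(x,(w,v^*_{-i}(x))\bigr)\psi_i
\ge\lambda_i\psi_i\qquad\text{for all } w\in V_i .
\]
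For every $v_i\in\mathcal A_i$ and every $x$, Lemma~\ref{verify}(ii) now gives
$\rho_i(x,(v_i,v_{-i}^*))\ge\lambda_i$.
\end{proof}

\begin{remark}\label{Risaacs}
Assumption~\ref{A3} may be replaced by the generalized Isaacs condition: there
is a Borel map $H(x,p)\in G^{x,p}(\cE(x,p))$ that is continuous in $p$. The same
proof applies with $\{v\in\cE(x,p):G^{x,p}(v)=H(x,p)\}$ in place of $\cC(x,p)$.
\end{remark}

For completeness we record the converse, which is \cite[Theorem~5.2]{GKPP} in
the present setting. It does not need Assumption~\ref{A3}.

\begin{theorem}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Every stationary Nash equilibrium
$v^*$, together with its eigenpairs, solves \eqref{HJB}.
\end{theorem}

\begin{proof}
Fix $i$ and put $(\lambda,\psi)=(\lambda_i^{v^*},\psi_i^{v^*})$. Let $w(x)$ be
a Borel best reply to $v^*_{-i}(x)$ in $G^{x,P^{v^*}(x)}$, and let
$v=(w,v^*_{-i})$. Then $(\cL^v+r_i^v)\psi\le\lambda\psi$.
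Lemma~\ref{verify}(i) gives $\lambda_i^v\le\lambda$, and equality holds because
$v^*$ is an equilibrium. By Lemma~\ref{compare}(ii), $\psi_i^v=\psi$. So
$(\cL^v+r_i^v)\psi=\lambda\psi$, which is \eqref{HJB}.
\end{proof}

\begin{example}\label{ex}
Let $d=1$, $N=2$, $U_i=[-1,1]$, $\sigma=1$, and for $j\ne i$,
\[
b=-x+u_1+u_2,\qquad r_i=\tfrac12(u_i-2u_j)^2+4(1+u_j)+q_i(x),
\]
where $q_i$ is continuous and $0\le q_i\le C+x^2/4$. Assumption~\ref{A2} holds
with $\cV_i=e^{x^2/2}$ and $\gamma=3/2$. By strict convexity the local
equilibria are pure, and $u_i$ is the projection of $2u_j-p_i$ onto $[-1,1]$.
Each of the nine relatively open faces of the square contains at most one
solution. So Theorem~\ref{main} gives a pure stationary equilibrium.

This game is not additive, and it also violates the condition of
Remark~\ref{Risaacs}. To see this, take $p_1=p_2=s$ with $|s|\le3/2$. The
equilibria have $u_1=u_2=u$, where
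\[
u=1\ \ (s\le1),\qquad u=s\ \ (|s|\le1),\qquad u=-1\ \ (s\ge-1).
\]
These branches admit no continuous selection on $[-3/2,3/2]$. Up to a
continuous term independent of $u$, each player's cost is $2su+u^2/2+4u$. This
is strictly increasing in $u$, so the equilibrium costs admit no continuous
selection either.
\end{example}

\section{Existence of Nash equilibrium for generic costs}

We now keep $b$ and $\sigma$ fixed and replace $r_i$ by $r_i+c_i$, with $c_i$
bounded and continuous. Adding a constant to a running cost changes neither the
equilibria nor Assumption~\ref{A3}. The costs $r_i+c_i+\|c\|_\infty$ are
nonnegative, and they inherit Assumption~\ref{A2} provided that
\begin{equation}\label{small}
\|c\|_\infty<\delta/(2\gamma).
\end{equation}
In the unbounded case of Remark~\ref{Rstab} this is no restriction, since
$\delta$ is arbitrary.

For $\alpha\in[0,1)$, let $\fX^\alpha$ be the little H\"older space of maps
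$c:\Rd\to E$ such that
\[
\|c\|_\alpha=\sup_x\|c(x)\|+\sup_{x\ne y}\frac{\|c(x)-c(y)\|}{|x-y|^\alpha}<\infty
\]
and whose modulus of continuity on each ball is $o(h^\alpha)$ as
$h\downarrow0$. It is a Banach space, and $\fX^0$ consists of all bounded
continuous perturbations. Let $\fX^\alpha_{own}$ be the closed subspace in
which each $c_i$ depends only on $(x,u_i)$. A set is \emph{residual} if it
contains a countable intersection of dense open sets.

\begin{lemma}\label{baire}
Let $\mathcal K\subset C(\overline B_R;E)$ be compact, and suppose its members
have a common modulus of continuity that is $o(h^\alpha)$. Then all $c$ in a
residual subset of $\fX^\alpha$ have the following property: for every
$\Gamma\in\mathcal K$, the set $\NE(\Gamma(x)+c(x))$ is totally disconnected
for a.e.\ $x\in B_R$. If all the games $\Gamma(x)$ are additive in the actions,
the same is true in $\fX^\alpha_{own}$.
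\end{lemma}

\begin{proof}
Let $D_k$ be the set of $G\in E$ such that $\NE(G)$ contains a compact
connected set of diameter at least $1/k$. It is closed, because $\NE$ has
closed graph and the continua in $V$ form a compact set in the Hausdorff
metric. If $G\notin\bigcup_kD_k$, then $\NE(G)$ is totally disconnected. Fix
$k$ and put
\[
\beta(c)=\sup_{\Gamma\in\mathcal K}
\bigl|\{x\in\overline B_R:\Gamma(x)+c(x)\in D_k\}\bigr| .
\]
It suffices to show that $\{\beta<\varepsilon\}$ is open and dense for each
$\varepsilon>0$. Suppose $c_n\to c$ and $\Gamma_n\to\Gamma$ uniformly. If
$\Gamma_n(x)+c_n(x)\in D_k$ for infinitely many $n$, then
$\Gamma(x)+c(x)\in D_k$. By Fatou's lemma and compactness of $\mathcal K$, the
function $\beta$ is therefore upper semicontinuous. This gives openness. To
prove density, fix $c$ and $\eta>0$.

\emph{Step 1: reduction to finite games.} The set
$\mathcal H=\{\Gamma(x)+c(x):\Gamma\in\mathcal K,\ |x|\le R\}$ is compact in
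$E$. So its members have a common continuous modulus of continuity $\omega$ in
each $u_i$. Choose finite sets $S_i\subset U_i$ so dense that
\[
g_i(u)=\omega\bigl(d_i(u_i,S_i)\bigr)+d_i(u_i,S_i)<\eta .
\]
Put $S=\prod_iS_i$, and identify the games on $S$ with $\RR^J$, $J=N|S|$.
Choose a linear map $z\mapsto\hat z$ from $\RR^J$ to the Lipschitz members of
$E$ with $\hat z|_S=z$. There is $s_0>0$ such that each $\hat z_i$ is
$\frac12$-Lipschitz in $u_i$ whenever $|z|\le s_0$.

Let $G\in\mathcal H$ and $|z|\le s_0$. In the game $G+g+\hat z$, an action at
distance $t>0$ from $S_i$ costs Player $i$ at least $t/2$ more than a nearest
point of $S_i$, whatever the others do. So every equilibrium is supported on
$S$, and is an equilibrium of the finite game $G|_S+z$. With the nonzero
polynomial $Q$ of Theorem~\ref{Tfinite}, we obtain
\begin{equation}\label{poly}
G+g+\hat z\in D_k\quad\Longrightarrow\quad Q(G|_S+z)=0 .
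\end{equation}

\emph{Step 2: a curve that avoids the zeros of $Q$.} Take an integer
$L>\max(\deg Q,1)$ and put
$\zeta(t)=\bigl((\sin2\pi t)^{L^j}\bigr)_{j=0}^{J-1}$. If $f$ is a nonzero
polynomial on $\RR^J$ of degree less than $L$, then $f(\zeta(t))$ is a nonzero
polynomial in $\sin2\pi t$. Hence it has finitely many zeros in $[0,1]$. Let
\[
\vartheta(\epsilon)=\sup_{y\in\RR^J,\,s>0}
\bigl|\{t\in[0,1]:Q(y+s(\zeta(t)+e))=0\text{ for some }|e|\le\epsilon\}\bigr| .
\]
We claim that $\vartheta(\epsilon)\to0$ as $\epsilon\downarrow0$. Take any
$y_n$, $s_n>0$ and $\epsilon_n\to0$. After normalization, a subsequence of the
nonzero polynomials $Q(y_n+s_n\,\cdot)$ converges to a nonzero polynomial $f$
of degree less than $L$. Any $t$ lying in infinitely many of the corresponding
sets satisfies $f(\zeta(t))=0$. By Fatou's lemma the measures of these sets
tend to zero along the subsequence, and the claim follows.

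\emph{Step 3: the perturbation.} Put
\[
c_n(x)=c(x)+g+s_n\widehat{\zeta(nx_1)},\qquad s_n=\eta'n^{-\alpha}.
\]
For small $\eta'>0$ and all $n$, we have $s_n\sup|\zeta|\le s_0$, and the last
term has $\fX^\alpha$-norm at most $\eta$. Thus $\|c_n-c\|_\alpha\le2\eta$.

Cover $\overline B_R$ by grid cubes $I$ of side $1/n$. On $I\cap\overline B_R$,
the oscillation of $(\Gamma+c)|_S$ is at most $s_n\epsilon_n$, where
$\epsilon_n\to0$ does not depend on $I$ or $\Gamma$. Here we use that the
moduli of continuity are $o(h^\alpha)$. On $I$ the variable $nx_1$ runs through
one period of $\zeta$. By \eqref{poly}, the points of $I\cap\overline B_R$ with
$\Gamma(x)+c_n(x)\in D_k$ have measure at most $\vartheta(\epsilon_n)|I|$.
Hence $\beta(c_n)\le\vartheta(\epsilon_n)|B_{R+\sqrt d}|\to0$, which proves
density.

In the additive case, fix $u^0\in S$. Replace $\RR^J$ by $\prod_i\RR^{S_i}$ and
$G|_S$ by $(G_i(s,u^0_{-i}))_{i,\,s\in S_i}$. Let $\hat z_i$ depend only on
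$u_i$, and take $Q(z)=\prod_i\prod_{s\ne s'}(z_i(s)-z_i(s'))$. Where $Q\ne0$,
each player has a strictly dominant action in the finite game. So \eqref{poly}
still holds, and the rest of the proof is unchanged.
\end{proof}

\begin{theorem}\label{generic}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $\alpha\in[0,1)$. If
$\alpha>0$, suppose also that $b$ and the $r_i$ are locally Lipschitz in $x$,
uniformly in $u$.
\begin{itemize}
\item[(i)] For all $c$ in a residual subset of $\fX^\alpha$, the game with
costs $r_i+c_i$ satisfies Assumption~\ref{A3}. If such a $c$ satisfies
\eqref{small}, this game has a stationary Nash equilibrium.
\item[(ii)] Suppose that ADAC holds. For all $c$ in a residual subset of
$\fX^\alpha_{own}$ that satisfy \eqref{small}, the game with costs $r_i+c_i$
has a pure stationary Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha'=(1+\alpha)/2$. For positive integers $R$ and $n$, the family
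\[
\mathcal K_{R,n}=\bigl\{x\mapsto G^{x,P(x)}:
\|P\|_{C^{\alpha'}(\overline B_R)}\le n\bigr\}
\]
is compact by the Arzel\`a--Ascoli theorem, and it has a common modulus that is
$o(h^\alpha)$. Intersect the residual sets that Lemma~\ref{baire} gives for
these families. For $c$ in the intersection and every $P\in\fH$, the set
$\NE(G^{x,P(x)}+c(x))$ is totally disconnected for a.e.\ $x$. Part (i) follows
from Remark~\ref{Rtame} and Theorem~\ref{main}.

In case (ii) this set has the form $\prod_i\mathcal P(M_i)$. Being totally
disconnected, it consists of one pure profile. So the equilibrium of
Theorem~\ref{main} is pure a.e., and we may redefine it on a null set.
\end{proof}

\begin{remark}
If the action sets are finite, one perturbation serves all games. In this case
$E$ is finite dimensional, so Lemma~\ref{baire} applies to the closed balls of
$C^{\alpha'}(\overline B_R;E)$. Also
$\NE(G+\varepsilon c)=\NE(G/\varepsilon+c)$ for $\varepsilon>0$. Hence there is
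$c\in\fX^\alpha$ with the following property. For every locally Lipschitz game
on these action sets satisfying Assumptions~\ref{A1} and~\ref{A2}, the costs
$r_i+\varepsilon c_i$ admit a stationary equilibrium for all small
$\varepsilon>0$.
\end{remark}

The perturbations in Theorem~\ref{generic} need not be Lipschitz in $x$. For
convex games we can use polynomials that do not depend on $x$ at all. Suppose
that each $U_i$ is a box, so that $U=\prod_{l=1}^nI_l$ for nondegenerate
compact intervals $I_l$. Let $i(l)$ be the player who chooses the coordinate
$u^l$. Let $\Pi$ be the set of $n$-tuples $f=(f_l)$ of real polynomials of
degree at most $m+1$ with $f_l(0)=0$ and $f_l''>0$ on $I_l$. It is a nonempty
open cone in $\RR^{n(m+1)}$. Put
\[
c^f_i(u)=\sum_{l:\,i(l)=i}f_l(u^l).
\]

\begin{theorem}\label{convex}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with boxes as action spaces.
Suppose that, for each $x$ and $i$, the drift $b(x,\cdot)$ is affine in $u_i$,
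and $r_i(x,\cdot)$ is $C^2$ near $U$ and convex in $u_i$. Then for
Lebesgue-a.e.\ $f\in\Pi$ such that $c^f$ satisfies \eqref{small}, the game with
costs $r_i+c^f_i$ has a pure stationary Nash equilibrium.
\end{theorem}

\begin{proof}
In $G^{x,p}+c^f$ each player's cost is strictly convex in that player's action.
So all equilibria are pure, and we regard them as points of $U$. Let
$\mathcal B$ be the set of $(x,f)\in\Rd\times\Pi$ such that
$G^{x,p}+c^f\in\bigcup_kD_k$ for some $p$, with $D_k$ as in the proof of
Lemma~\ref{baire}. This set is $\sigma$-compact. We show that its section at
each $x$ is null. By Fubini's theorem, Assumption~\ref{A3} then holds for
a.e.\ $f$, and Theorem~\ref{main} gives the result.

Let $(x,f)\in\mathcal B$, and take a corresponding $p$. Some coordinate $l_0$
is nonconstant on a connected set of equilibria. So there are equilibria
$u_{(0)},\dots,u_{(m)}$ whose $l_0$th coordinates are distinct rational numbers
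interior to $I_{l_0}$. For each $l$, let $T_l$ be the set of those values
$u^l_{(j)}$ that are interior to $I_l$, and put $k_l=|T_l|$. Then $k_l\le m+1$
and $k_{l_0}=m+1$. For each $t\in T_l$, take the first $j$ with $u_{(j)}^l=t$.
The first order condition gives
\begin{equation}\label{foc}
f_l'(t)=-\partial_{u^l}G^{x,p}_{i(l)}(u_{(j)}).
\end{equation}

Fix $l_0$, the $m+1$ rational numbers, and the pattern that records which of
the $u_{(j)}^l$, for each $l$, coincide with each other or with a given
endpoint of $I_l$. There are countably many such choices. The points $u_{(j)}$
are then determined by the elements of the sets $T_l$ with $l\ne l_0$.
Equations \eqref{foc} form an invertible Vandermonde system for the $k_l$ lowest
coefficients of $f_l'$. Hence $f$ is a $C^1$ function of $p$, of the elements
of $T_l$ for $l\ne l_0$, and of the remaining $m+1-k_l$ coefficients of each
$f_l'$. The number of these variables is
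\[
m+\sum_{l\ne l_0}k_l+\sum_{l}(m+1-k_l)=n(m+1)-1 .
\]
A $C^1$ image of an open set of this dimension is null in $\RR^{n(m+1)}$. The
section of $\mathcal B$ at $x$ is covered by countably many such images.
\end{proof}

\appendix
\section{}
We collect the standard results used above. A compact convex metrizable subset
of a locally convex space is an absolute retract. So the fixed point index
\cite[\S12]{GD} is available on $V$.

\begin{theorem}\label{Tindex}
To each continuous $F:V\to V$ and each open $O\subset V$ whose boundary contains
no fixed point of $F$, one can assign an integer $\ind(F,O)$ such that:
\begin{itemize}
\item[(i)] $\ind(F,V)=1$, and $F$ has a fixed point in $O$ if $\ind(F,O)\ne0$;
\item[(ii)] if disjoint open sets $O_1,O_2\subset O$ together contain all fixed
points in $O$, then $\ind(F,O)=\ind(F,O_1)+\ind(F,O_2)$;
\item[(iii)] the index is constant along homotopies with no fixed point on
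$\partial O$.
\end{itemize}
\end{theorem}

The next two results are the Arsenin--Kunugui theorem \cite[Theorem~18.18]{Ke}
and Fan's theorem \cite{Fan}.

\begin{theorem}\label{Tsel}
Let $A\subset\RR^k\times V$ be Borel with compact sections $A_y$. Then
$\{y:A_y\ne\emptyset\}$ is Borel, and on this set there is a Borel map $s$ with
$s(y)\in A_y$.
\end{theorem}

\begin{theorem}\label{Tfan}
Let $Y$ be a nonempty compact convex subset of a Hausdorff locally convex
space. Every correspondence from $Y$ to itself with closed graph and nonempty
convex values has a fixed point.
\end{theorem}

For the Dirichlet eigenvalue problem we use \cite{BNV}.

\begin{theorem}\label{Tdir}
Let $D$ be a ball, and let $\mathcal T$ be a uniformly elliptic second order
operator with leading coefficients in $C(\overline D)$ and bounded measurable
lower order coefficients. Put
\[
\lambda_D=\inf\{\lambda:\mathcal T\varphi\le\lambda\varphi\text{ in } D
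\text{ for some positive }\varphi\in W^{2,d}_{loc}(D)\}.
\]
Then $\lambda_D$ is finite, and there is $\psi\in\bigcap_{q<\infty}W^{2,q}(D)$,
positive in $D$ and zero on $\partial D$, with $\mathcal T\psi=\lambda_D\psi$.
\end{theorem}

The last result is the generic finiteness of equilibria of finite games.

\begin{theorem}\label{Tfinite}
For fixed finite action sets there is a nonzero polynomial $Q$ in the cost
entries such that every game $z$ with $Q(z)\ne0$ has finitely many mixed
equilibria.
\end{theorem}

\begin{proof}
The games with infinitely many equilibria form a Lebesgue null set
\cite{Wi,Ha}. They are the games that have a non-isolated equilibrium, so this
set is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic set
with empty interior lies in the zero set of a nonzero polynomial.
\end{proof}

\end{document}
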